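# A SHORT PROOF OF IDENTIFIABILITY FOR PARTITIONED MIXTURE PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kori et al. (2025) split the latent space of a generative model into causal noise and independent nuisance noise, each with a Gaussian mixture prior. Their main theorem states that $n+1$ sufficiently different environments determine the $n$ causal noise variables up to permutation, scaling and translation. We give a short proof that imports no identifiability theorem and uses only half of their variability assumption. After whitening, the map between two equivalent models is an isometry, hence affine, and one subtraction of precision matrices then separates the coordinates. The same argument shows exactly when the environments may be pooled: the conclusion survives unless the nuisance block contains an independent factor that can replace the causal block. A separate argument treats non-linear flows, which the original proof does not cover.

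## 1 INTRODUCTION

A learned representation can be given a causal meaning only if the data determine it. This property, *identifiability*, fails for unrestricted non-linear models (Hyvärinen & Pajunen, 1999). It can be restored by observing several environments (Hyvärinen et al., 2019; Khemakhem et al., 2020), or by pairing a mixture prior with a piecewise affine decoder (Kivva et al., 2022).

Kori et al. (2025) combine these ideas in a model where a few latent variables $\mathbf u$ drive the causal factors and the remaining variables $\mathbf z$ are nuisance. Their Theorem 1 identifies $\mathbf u$ coordinate by coordinate. Its proof builds systems of first and second derivatives of log-densities. It then invokes the main theorem of Kivva et al. (2022) to learn that the change of latent variables is affine, so much of the difficulty lies in the cited work.

We prove affinity first, in one paragraph, after which no differentiation is needed. Table 1 compares the arguments. Our contributions are: (i) *A short proof:* the theorem follows from analytic continuation, the triangle inequality and linear algebra (Theorem 1(a)); (ii) *Pooled data:* we give a necessary and sufficient condition for $p(\mathbf x)$ alone to identify $\mathbf u$, and show that the unconditional claim is false (Theorem 1(b, c)); and (iii) *Non-linear flows:* with access to the environments, piecewise affinity can be dropped (Theorem 2).

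Table 1: Identifiability proofs for Gaussian mixture priors and piecewise affine mixing.

| WORK | NUISANCE BLOCK | ROUTE TO AN AFFINE MAP | ROUTE TO COORDINATES |
|---|---|---|---|
| Kivva et al. (2022) | No | Identify the latent mixture, then compare adjacent pieces | Distinct variance ratios |
| Wu (2026) | No | Match components across chambers, under extra conditions | Distinct variance ratios |
| Kori et al. (2025) | Yes | Cited from Kivva et al. | Two systems of derivatives |
| This paper | Yes | Whitening and the triangle inequality | Differences of precisions |

## 2 RELATED WORKS

**Identifiability with Mixture Priors.** Besides Kori et al. (2025), the closest work is Kivva et al. (2022), from whom we take the idea of continuing a density identity analytically from one affine piece. Wu (2026) allows discontinuous and non-injective decoders under further algebraic conditions. Both obtain individual coordinates from diagonal covariances and a pair of components with distinct variance ratios, which is not assumed here. Lopez et al. (2024) study a partitioned latent space with an observed contrast between datasets. Uniqueness of Gaussian mixture components is due to Teicher (1963) and Yakowitz & Spragins (1968); we include the classical tail argument. Whitening is standard in linear ICA (Comon, 1994), and Gao & Sick (2026) deduce affinity from a preserved distance in a different, temporal model.

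**Identifiability from Environments.** Changing variances separate linear mixtures (Pham & Cardoso, 2001), and Squires et al. (2023) use differences of precision matrices for causal disentanglement. Subtracting a reference environment to force products of Jacobian entries to vanish is the strategy of Kori et al. (2025), who follow Yao et al. (2022). Our second step is its linear form. For general mixing, the usual requirement is $2n+1$ environments (Hyvärinen et al., 2019; Kong et al., 2022). Our proof of Theorem 2 starts from the likelihood-ratio and Laplace-transform method of Nabeya & Kariya (1986) and Parthasarathy (2011). The latter treats $n+1$ Gaussians that have either a common covariance, or a common mean and rank-one changes of covariance.

## 3 FORMALISM

### 3.1 GENERATIVE MODEL

The latent vector is $\mathbf w=(\mathbf u,\mathbf z)\in\mathbb R^n\times\mathbb R^{d_z}=\mathbb R^d$, with $\mathbf u$ and $\mathbf z$ independent. The causal noise has the prior

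$$p(\mathbf u)=\sum_{k=1}^{K}\pi_k\,\mathcal N\big(\mathbf u;\boldsymbol\mu_k,\operatorname{diag}(\boldsymbol\lambda_k)^{-1}\big).\tag{1}$$

The prior $p(\mathbf z)$ is a mixture of $M$ Gaussians with arbitrary covariances. All mixtures have positive weights and distinct non-degenerate components. A flow $\mathbf T$ produces the causal factors, and a decoder $\psi_x$ produces the observation:

$$\mathbf x=F(\mathbf w):=\psi_x(\mathbf T(\mathbf u),\mathbf z).$$

*Environment* $k$ is the law $p(\mathbf x\mid k)$ obtained by drawing $\mathbf u$ from component $k$ and $\mathbf z$ from $p(\mathbf z)$. Independent additive Gaussian noise of fixed covariance can be removed by dividing characteristic functions, so we omit it. Hats denote a second model of the same form.

**Assumption 1.** (Dimensions) The two models share $n\ge1$, $d_z$ and $K=n+1$.

### 3.2 MIXING FUNCTION

**Definition 1.** (Piecewise affine maps) A map on $\mathbb R^d$ is *piecewise affine* if it is affine on each of finitely many closed convex polyhedra that cover $\mathbb R^d$.

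Such maps are continuous and include leaky-ReLU networks. Pieces with empty interior can be discarded, since the union of the others is closed and dense.

**Assumption 2.** (Mixing) $F$ and $\hat F$ are injective and piecewise affine.

Kori et al. (2025) use this assumption in Steps 1 and 4 of their proof. The demixing functions are $(\mathbf u,\mathbf z)=F^{-1}(\mathbf x)$ and $(\hat{\mathbf u},\hat{\mathbf z})=\hat F^{-1}(\mathbf x)$.

## 4 THEORETICAL ANALYSIS

**Assumption 3.** (Sufficient variability) The $n$ vectors $\boldsymbol\lambda_k-\boldsymbol\lambda_1$, $k=2,\dots,n+1$, are linearly independent.

*Remark 1.* Since $\partial^2\log p(u_i\mid k)/\partial u_i^2=-\lambda_{ki}$, this is the second-derivative half of Assumption 4 of Kori et al. (2025). We do not need the first-derivative half, and we impose no variability on the second model.

**Definition 2.** ($\sim_\tau$ equivalence) We write $\mathbf u\sim_\tau\hat{\mathbf u}$ if there are a permutation $\tau$ and constants $s_i\ne0$, $b_i$ such that $u_i=s_i\hat u_{\tau(i)}+b_i$ for every $i\le n$ and every $\mathbf x\in F(\mathbb R^d)$.

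**Definition 3.** (Decoy) The block $\mathbf z$ *contains a decoy* if some invertible affine image of it has the form $(\mathbf v,\mathbf z')$, where $\mathbf v\in\mathbb R^n$ is independent of $\mathbf z'$ and has a law of the form (1) with $n+1$ components. The vector $\mathbf z'$ may be empty.

**Theorem 1** ($\mathbf u$-identifiability). *Let Assumptions 1–3 hold.*

*(a) If $p(\mathbf x\mid k)=\hat p(\mathbf x\mid k)$ for every $k$, then $\mathbf u\sim_\tau\hat{\mathbf u}$.*

*(b) If $p(\mathbf x)=\hat p(\mathbf x)$ and $\mathbf z$ contains no decoy, then $\mathbf u\sim_\tau\hat{\mathbf u}$.*

*(c) If $\mathbf z$ contains a decoy, then some second model has $\hat p(\mathbf x)=p(\mathbf x)$ and $\hat{\mathbf u}$ independent of $\mathbf u$.*

*Remark 2.* Part (a) is Theorem 1 of Kori et al. (2025), whose Assumption 4 grants access to the $n+1$ environments. The first step of their proof also argues that the environments can be recovered from $p(\mathbf x)$ alone. This is false in general, and so is the resulting claim for pooled data (Example 1). Parts (b) and (c) prove that claim for exactly those models in which it holds.

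*Remark 3.* A decoy requires $d_z\ge n$. It also requires that $n+1$ divide $M$, because component counts multiply over independent factors. Pooled data therefore suffice whenever either requirement fails, for instance when $\mathbf z$ is Gaussian.

*Proof Sketch.* The full proof is in Appendix A.1. (i) After whitening, each piece of $F^{-1}\circ\hat F$ is orthogonal, so neither this map nor its inverse increases distances. (ii) Subtracting precisions shows that each $u_i$ is either a rescaled coordinate of $\hat{\mathbf u}$ or a function of $\hat{\mathbf z}$. (iii) Environments exclude the second option. (iv) Without environments, that option holds for all coordinates or for none, and the former case yields a decoy. □

Kori et al. (2025) also use spline flows for $\mathbf T$, which fall outside their proof. The next result covers them. It is not used for Theorem 1.

**Theorem 2** (Non-linear flows). *Theorem 1(a) remains true if Assumption 2 is replaced by the condition that $F$ and $\hat F$ are homeomorphisms of $\mathbb R^d$ onto the same set.*

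*Proof Sketch.* The full proof is in Appendix A.2. (i) Likelihood ratios give $n$ quadratic relations between $\mathbf u$ and $\hat{\mathbf u}$. (ii) Laplace transforms reduce them to $Q(\hat{\mathbf u})=Q(\mathbf u)$ for one quadratic map $Q$. (iii) The fibres of $Q$ are finite, which removes $\mathbf z$. (iv) A homeomorphism preserving $Q$ can only reflect coordinates. □

## 5 COUNTEREXAMPLES

**Example 1.** (Exchanging the blocks) Let $n=d_z=1$, and let $u$ and $z$ both have the law $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,2)$. Give the second model the same priors, and take $F(u,z)=(u,z)$ and $\hat F(\hat u,\hat z)=(\hat z,\hat u)$. Both models have sufficient variability, and $p(\mathbf x)=\hat p(\mathbf x)$. Yet $\hat u=z$ is independent of $u$. Thus pooled data can fail even with linear mixing and known priors.

**Example 2.** (Pooled data and non-linear flows) Let $n=1$, and take two priors satisfying Assumption 3, with weights $(\frac12,\frac12)$ and $(\frac13,\frac23)$. The increasing map that carries one to the other is a diffeomorphism and can be absorbed into $\mathbf T$. It is not affine, since affine maps preserve the weights. Hence Theorem 2 has no pooled version, even when $\mathbf z$ is Gaussian.

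## 6 DISCUSSION

**Relation to the original proof.** The affine step uses only that the two latent densities are real-analytic with finite covariance. It needs no information about mixture components or about how neighbouring pieces meet. Placing it first removes the derivatives of the Jacobian, and with them the first-derivative variability condition. A single identity then separates the coordinates of $\hat{\mathbf u}$ from one another and from $\hat{\mathbf z}$.

**Limitations.** (i) The results concern exact distributions, not finite samples. (ii) They identify $\mathbf u$; we make no claim about $\mathbf T(\mathbf u)$ or the causal graph. (iii) Theorem 2, unlike Theorem 1, relies on a classical result from topology.

In summary, identifiability of the causal noise has an elementary proof. Under piecewise affine mixing, the only ambiguity added by pooling the environments is an exchange of the whole causal block with part of the nuisance block.

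## REFERENCES

P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36:287–314, 1994.

A. Dress. Newman's theorems on transformation groups. *Topology*, 8:203–207, 1969.

S. Gao and B. Sick. Visibility patterns as a source of identifiability in causal representation learning. arXiv:2612.37461, 2026.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

A. Hyvärinen, H. Sasaki, and R. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. *AISTATS*, 2019.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

L. Kong et al. Partial disentanglement for domain adaptation. *ICML*, 2022.

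A. Kori, C. Balsells-Rodas, B. Glocker, Y. Li, and F. Locatello. Causal representation learning and inference via mixture-based priors. *ICLR DeLTa Workshop*, 2025.

R. Lopez et al. Toward the identifiability of comparative deep generative models. *CLeaR*, 2024.

S. Nabeya and T. Kariya. Transformations preserving normality and Wishart-ness. *Journal of Multivariate Analysis*, 20:251–264, 1986.

M. H. A. Newman. A theorem on periodic transformations of spaces. *Quarterly Journal of Mathematics*, os-2:1–8, 1931.

K. R. Parthasarathy. Two remarks on normality preserving Borel automorphisms of $\mathbb R^n$. arXiv:1111.4804, 2011.

D.-T. Pham and J.-F. Cardoso. Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Transactions on Signal Processing*, 49:1837–1848, 2001.

C. Squires, A. Seigal, S. Bhate, and C. Uhler. Linear causal disentanglement via interventions. *ICML*, 2023.

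H. Teicher. Identifiability of finite mixtures. *Annals of Mathematical Statistics*, 34:1265–1269, 1963.

P. Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.

S. J. Yakowitz and J. D. Spragins. On the identifiability of finite mixtures. *Annals of Mathematical Statistics*, 39:209–214, 1968.

W. Yao, G. Chen, and K. Zhang. Temporally disentangled representation learning. *NeurIPS*, 2022.

## A PROOFS

### A.1 THEOREM 1 ($\mathbf u$-IDENTIFIABILITY)

*Proof.* In (a), give the second model the weights $\pi_k$, which changes neither its environments nor its demixing function. Then $p(\mathbf x)=\hat p(\mathbf x)$ in both (a) and (b).

The images of $F$ and $\hat F$ are finite unions of polyhedra, hence closed, so both equal the support of $p(\mathbf x)$. Thus $h=F^{-1}\circ\hat F$ is a bijection of $\mathbb R^d$ carrying the law of $\hat{\mathbf w}$ to that of $\mathbf w$. It is piecewise affine, with pieces $\hat P\cap\hat F^{-1}(F(P))$, where $P$ and $\hat P$ range over the pieces of $F$ and $\hat F$.

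**1. The map $h$ is affine.**

For this step only, change coordinates linearly so that $\mathbf w$ and $\hat{\mathbf w}$ both have covariance $I$. Take a piece with non-empty interior, on which $h(\mathbf y)=H\mathbf y+\mathbf b$. The matrix $H$ is invertible because $h$ is injective. On the interior of the piece, the latent densities satisfy

$$\hat p(\mathbf y)=|\det H|\;p(H\mathbf y+\mathbf b).$$

Both sides are real-analytic, so they agree on all of $\mathbb R^d$. Hence $H\hat{\mathbf w}+\mathbf b$ has the law of $\mathbf w$, and comparing covariances gives $HH^\top=I$.

Every line segment therefore splits into finitely many segments on which $h$ preserves distance. By the triangle inequality,

$$\|h(\mathbf y)-h(\mathbf y')\|\le\|\mathbf y-\mathbf y'\|.$$

Exchanging the two models gives the same bound for $h^{-1}$. So $h$ is a Euclidean isometry, and hence affine. From now on we return to the original coordinates and write $\mathbf w=H\hat{\mathbf w}+\mathbf b$, with $H$ invertible.

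**2. Subtracting precisions.**

A Gaussian mixture determines its components, because distinct Gaussian densities are linearly independent. Indeed, their pairwise log-ratios are non-constant polynomials, so along a generic ray each tends to $\pm\infty$. In any non-trivial linear combination, one term therefore dominates all the others.

Fix a component of $p(\mathbf z)$, with precision matrix $\Gamma$. For each $k$, the law of $\mathbf w$ has a component with precision $\operatorname{diag}(\boldsymbol\lambda_k)\oplus\Gamma$. So the law of $\hat{\mathbf w}$ has one with precision

$$H^\top\big(\operatorname{diag}(\boldsymbol\lambda_k)\oplus\Gamma\big)H.$$

In every component of $\hat{\mathbf w}$, the $(j,l)$ entry of the precision vanishes whenever $j\le n$, $l\le d$ and $l\ne j$. Subtracting the case $k=1$ cancels $\Gamma$ and gives, for such $j$ and $l$,

$$\sum_{i=1}^n(\lambda_{ki}-\lambda_{1i})\,H_{ij}H_{il}=0,\qquad k=2,\dots,n+1.$$

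By Assumption 3, $H_{ij}H_{il}=0$ for all $i\le n$. In words, if such a row has a non-zero entry in the first $n$ columns, it has no other non-zero entry. Each $u_i$ is thus of one of two types:

- **Type I:** $u_i=H_{ij}\hat u_j+b_i$ for some $j\le n$, with $H_{ij}\neq0$.
- **Type II:** $u_i$ is an affine function of $\hat{\mathbf z}$ alone.

If all coordinates have type I, their indices $j$ are distinct because $H$ is invertible, and so $\mathbf u\sim_\tau\hat{\mathbf u}$.

**3. Environments: part (a).**

Here $h$ carries the law of $\hat{\mathbf w}$ to that of $\mathbf w$ within each environment. The law of $\hat{\mathbf z}$ does not depend on $k$. A coordinate $u_i$ of type II would therefore have $\lambda_{ki}=\lambda_{1i}$ for all $k$, contrary to Assumption 3. This proves (a).

**4. Pooled data: parts (b) and (c).**

Suppose both types occur. The two groups of coordinates are independent, being functions of $\hat{\mathbf u}$ and $\hat{\mathbf z}$ respectively. By uniqueness of components, $\{\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_{n+1}\}$ is then a Cartesian product over the two groups. Each factor has at least two points, since the differences $\boldsymbol\lambda_k-\boldsymbol\lambda_1$ span $\mathbb R^n$. So the set contains the four vertices of a rectangle. This is impossible, because Assumption 3 makes it affinely independent.

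Suppose all coordinates have type II. Complete $\mathbf u$ to an invertible affine image $(\mathbf u,\mathbf z')$ of $\hat{\mathbf z}$, choosing $\mathbf z'$ uncorrelated with $\mathbf u$. Then $\hat{\mathbf u}$ is independent of $(\mathbf u,\mathbf z')$. Now $(\hat{\mathbf u},\mathbf z')$ is an affine function of $(\mathbf u,\mathbf z)$ that is uncorrelated with $\mathbf u$, so it is a function of $\mathbf z$ alone. This function is invertible, since $(\mathbf u,\hat{\mathbf u},\mathbf z')$ is a system of affine coordinates on $\mathbb R^d$. Hence $\mathbf z$ contains the decoy $\hat{\mathbf u}$. This proves (b).

For (c), given $(\mathbf v,\mathbf z')$ as in Definition 3, set $\hat{\mathbf u}=\mathbf v$, $\hat{\mathbf z}=(\mathbf u,\mathbf z')$ and $\hat F(\hat{\mathbf u},\hat{\mathbf z})=F(\mathbf u,\mathbf z)$. The new blocks are independent Gaussian mixtures of the required form, and $\hat F$ is $F$ composed with an invertible affine map. The observation is unchanged, and $\hat{\mathbf u}$ is independent of $\mathbf u$. □

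### A.2 THEOREM 2 (NON-LINEAR FLOWS)

We use the following theorem of Newman (1931); see also Dress (1969, Theorem 1). *A homeomorphism of finite order of a connected manifold that fixes a non-empty open set pointwise is the identity.*

*Proof.* Shift and rescale coordinates so that $\mathbf u$ and $\hat{\mathbf u}$ are standard normal in environment 1. This preserves Assumption 3. Write $\mathbf u^2$ for the coordinatewise square.

**1. Likelihood ratios.**

The homeomorphism $\hat F^{-1}\circ F$ matches the latent laws in every environment, so it preserves their Radon–Nikodym derivatives:

$$\frac{p(\mathbf u\mid k)}{p(\mathbf u\mid 1)}=\frac{\hat p(\hat{\mathbf u}\mid k)}{\hat p(\hat{\mathbf u}\mid 1)}.$$

This holds almost everywhere, and hence everywhere by continuity. Taking logarithms and inverting the matrix $(\lambda_{ki}-\lambda_{1i})$ gives matrices $B,\hat B,C$ and a vector $\mathbf a$ with

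$$Q(\mathbf u):=\mathbf u^2+B\mathbf u=C\hat{\mathbf u}^2+\hat B\hat{\mathbf u}+\mathbf a.\tag{2}$$

**2. Laplace transforms.**

In environment 1, a Gaussian integral gives

$$\mathbb E\,e^{\mathbf t^\top Q(\mathbf u)/2}=\prod_{j=1}^n(1-t_j)^{-1/2}\exp\frac{(B^\top\mathbf t)_j^2}{8(1-t_j)}\tag{3}$$

when all $t_j<1$, and the expectation is infinite otherwise. By the right side of (2), it is finite exactly when all $(C^\top\mathbf t)_j<1$. Each of the $n$ facets $t_i=1$ of this region must come from one of these $n$ inequalities. So $C$ is a permutation matrix, and we relabel $\hat{\mathbf u}$ to make $C=I$. Taking means in (2) gives $\mathbf a=0$.

Applying (3) to both sides of (2) now yields

$$\sum_{j=1}^n\frac{(B^\top\mathbf t)_j^2-(\hat B^\top\mathbf t)_j^2}{1-t_j}=0.$$

Multiply by $1-t_j$ and let $t_j\uparrow1$. The $j$th numerator vanishes on an open part of the hyperplane $t_j=1$, and so, being homogeneous, it vanishes identically. Corresponding columns of $B$ and $\hat B$ thus agree up to sign. After changing the signs of some $\hat u_j$, we have $Q(\hat{\mathbf u})=Q(\mathbf u)$. Translating both vectors by $(B_{ii}/2)_i$ and dropping a constant from $Q$, we may also assume that $B$ has zero diagonal.

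**3. Removing $\mathbf z$.**

On a fibre $Q^{-1}(\mathbf y)$, the relations $u_i^2=y_i-(B\mathbf u)_i$ reduce every polynomial to a combination of the $2^n$ square-free monomials. Since polynomials interpolate arbitrary values on finite sets, the fibre has at most $2^n$ points.

For fixed $\mathbf u$, the vector $\hat{\mathbf u}$ is therefore a continuous function of $\mathbf z$ with finitely many values, so it is constant. The same holds with the models exchanged. Hence $\hat{\mathbf u}=g(\mathbf u)$ for a homeomorphism $g$ of $\mathbb R^n$ with $Q\circ g=Q$, that is,

$$g_i(\mathbf u)^2=u_i^2+\sum_{l\ne i}B_{il}\big(u_l-g_l(\mathbf u)\big).\tag{4}$$

**4. The map $g$ only changes signs.**

Work in the cube $[-2R,2R]^n$ with $R$ large. Implied constants depend only on $B$. Applying (4) to the largest $|g_i|$ gives $g=O(R)$, and then $g_i^2=u_i^2+O(R)$. The same estimates hold for $g^{-1}$.

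On each of the two slabs $u_i\ge R$ and $u_i\le -R$ of the cube, $|g_i|=|u_i|+O(1)$, so $g_i$ has constant sign. The two signs differ, because both points $g^{-1}(\pm\frac32R\,\mathbf e_i)$ lie in the union of the slabs. Hence there is $\varepsilon_i\in\{\pm1\}$ with $g_i=\varepsilon_iu_i+O(1)$ on both slabs.

Fix $i$, and fix $u_l\in[R,2R]$ for all $l\ne i$. As $u_i$ ranges over $[-2R,2R]$, equation (4) reads

$$g_i^2=u_i^2+L_i+O(1),\qquad L_i=\sum_{l\ne i}B_{il}(1-\varepsilon_l)u_l.$$

Taking $u_i=0$ bounds $L_i$ below by a constant. Taking a zero of $g_i$, which exists by the intermediate value theorem, bounds it above by a constant. So $L_i=O(1)$ on $[R,2R]^{n-1}$, and its coefficients are $O(1/R)$. Each coefficient is $0$ or $2B_{il}$, so all of them vanish once $R$ is large enough. Therefore $S=\operatorname{diag}(\varepsilon_1,\dots,\varepsilon_n)$ satisfies $Q\circ S=Q$.

The homeomorphism $\gamma=S\circ g$ also preserves $Q$, and its coordinates are positive on $[R,2R]^n$. On that box, factoring $\gamma_i^2-u_i^2$ in (4) gives

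$$R\,\|\gamma(\mathbf u)-\mathbf u\|_\infty\le\|B\|_\infty\,\|\gamma(\mathbf u)-\mathbf u\|_\infty,$$

where $\|B\|_\infty$ is the largest absolute row sum. So $\gamma$ fixes the box pointwise when $R>\|B\|_\infty$. Finally, $\gamma$ permutes each fibre of $Q$, so its order divides $(2^n)!$. By Newman's theorem, $\gamma$ is the identity. Thus $\hat{\mathbf u}=S\mathbf u$, and undoing the coordinate changes gives $\mathbf u\sim_\tau\hat{\mathbf u}$. □
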